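# A potential function for the scaling algorithm over vertices of polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Chubanov's bound on the number of oracle calls made by the scaling algorithm, which minimizes an arbitrary function over the vertices of a polytope. As in the original theorem, the augmentation oracle must accept linear perturbations of the objective, and each vertex must come with a linear function that it alone minimizes. We show that one explicit potential falls by at least a fixed amount in every iteration, whichever answer the oracle gives. The proof needs no phases, no invariant, and no separate counts for the two kinds of iteration. It yields the published bound plus a logarithmic term that appears only when the initial gap is small. We show that this term cannot be omitted.

**Keywords** Augmentation oracle · Geometric scaling · Potential function · Binary optimization

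## 1 Introduction and statement of the result

Let $S\subset\mathbb R^n$ be the vertex set of a polytope, with $|S|\ge2$, and let $f$ be any real function on $S$. The problem is

$$\min\{f(x):x\in S\}.\tag{1.1}$$

We write $OPT$ for its value and call $e(x)=f(x)-OPT$ the *gap* of $x$. Logarithms are to base 2, and $\log^+t=\max\{0,\log t\}$.

An algorithm receives a point $x^0\in S$ and learns about $f$ only from an *augmentation oracle*. A query consists of a point $y\in S$ and a function $g$ that is, up to a constant, the sum of $f$ and a linear function. The oracle answers with an arbitrary $x\in S$ satisfying $g(x)<g(y)$, or reports that none exists. The *oracle time* is the number of queries.

For each $y\in S$, a vector $c_y$ is available such that $c_y^T(x-y)>0$ for all $x\in S\setminus\{y\}$. Let $\mu^-$ and $\mu^+$ be the least and the greatest of these numbers over all pairs $x\ne y$, so that

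$$0<\mu^-\le c_y^T(x-y)\le\mu^+\qquad(x,y\in S,\ x\ne y).$$

Put $\rho=\mu^+/\mu^-$. Fix $\gamma\in(0,\mu^+]$ smaller than the distance between any two distinct values of $f$. The algorithm below recognizes an optimal $x^0$ in two calls, so we assume throughout that $E=e(x^0)$ is positive. Then $E>\gamma$.

We prove that the scaling algorithm of Chubanov [4], without any modification, solves (1.1) in oracle time

$$O\left(\rho\log\frac{2\rho E}{\gamma}+\log^+\frac{\mu^-}{E}\right).\tag{1.2}$$

The first term is the bound of [4, Theorem 2.1], with a factor 2 inserted to keep the logarithm away from zero. The second term vanishes for $E\ge\mu^-$. It is absent from the statement in [4], but every run makes at least that many calls, and without it the statement is false for very small $E$ (Remark 2.1). Thus (1.2) gives the published bound in every case in which that bound holds.

For linear objectives over 0–1 vectors, Schulz, Weismantel and Ziegler [9] reduced optimization to augmentation by bit scaling. Schulz and Weismantel [8] introduced geometric scaling, which was studied further by Le Bodic et al. [6]; Pokutta [7] gives a short account. Chubanov [4] treated arbitrary objectives. These analyses split the run into phases in which the scaling parameter is constant. They bound the length of a phase using the certificate that ended the previous one, and then bound the number of phases.

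Deza and Pokutta [5, Proposition 5.2] recently avoided phases in the linear 0–1 case. They show by induction that the gap stays below a multiple of the scaling parameter, and deduce that each augmentation contracts the gap. Their count covers augmentations only, so the halvings of the parameter require a second count.

These proofs are already short, but each carries information from the last halving to later iterations and treats the two kinds of iteration separately. Our proof does neither. Its one lemma concerns a single oracle call, holds at every point and for every positive value of the parameter, and has the same conclusion for both answers. The iteration bound follows by summation. We do not improve the order of the bound.

Several ingredients have precedents. The two elementary estimates derived inside our lemma are those of [4, Lemma 2.1]. Potentials measured in units of the scaling parameter are familiar from network flows; see Ahuja and Orlin [1]. Potentials combining the gap with a step size are used in direct search; see, for example, [2]. Braun, Pokutta and Zink [3, Theorem 3.1] handle both answers of an oracle in one induction when the thresholds are prescribed in advance from constants of the problem. For their halving variant [3, Theorem 4.2], they count by phases. We know of no earlier use of the potential (2.1) for the scaling algorithm. No result from these papers is assumed below.

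## 2 Scaling algorithm and its potential

For $y\in S$ and $\delta>0$, the perturbed objective is

$$g_{y,\delta}(x)=f(x)+\delta\,c_y^T(x-y).$$

Put $\mu=\mu^++\mu^-$ and define

$$\Phi(y,\delta)=\frac{e(y)}{\delta}+\mu\log\delta.\tag{2.1}$$

**Lemma 2.1** *Let $y\in S$ and $\delta>0$.*

(i) *If $x\in S$ and $g_{y,\delta}(x)<g_{y,\delta}(y)$, then $\Phi(x,\delta)\le\Phi(y,\delta)-\mu^-$.*

(ii) *If there is no such $x$, then $\Phi(y,\delta/2)\le\Phi(y,\delta)-\mu^-$.*

*Proof* The inequality $g_{y,\delta}(x)<g_{y,\delta}(y)$ can be rewritten as

$$\frac{e(y)-e(x)}{\delta}>c_y^T(x-y).$$

In case (i), the left side is $\Phi(y,\delta)-\Phi(x,\delta)$, and the right side is at least $\mu^-$ because $x\ne y$. In case (ii), the inequality fails at a minimizer $x$ of $f$, so

$$e(y)/\delta\le\mu^+.\tag{2.2}$$

Hence $\Phi(y,\delta)-\Phi(y,\delta/2)=\mu-e(y)/\delta\ge\mu^-$. ∎

The two cases of the lemma are the two updates made by the algorithm of [4], which we now recall.

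**Input:** A point $x^0\in S$ and the vectors $c_y$.
**Output:** A minimizer of $f$ over $S$.

1. Starting from $\delta=1$, double $\delta$ until the oracle confirms that $x^0$ minimizes $g_{x^0,\delta}$. Put $\delta_0=\delta$ and $k=0$.
2. Query the oracle with $x^k$ and $f$. If $x^k$ is optimal, output it and stop.
3. Query the oracle with $x^k$ and $g_{x^k,\delta_k}$. If it returns a point $x$, put $(x^{k+1},\delta_{k+1})=(x,\delta_k)$. Otherwise put $(x^{k+1},\delta_{k+1})=(x^k,\delta_k/2)$.
4. Increase $k$ by one and return to Step 2.

An *iteration* is one pass through Steps 2–4 and costs two calls.

**Theorem 2.1** *Under the assumptions of Section 1, put*

$$L=(1+\rho)\log\frac{4(1+\rho)E}{\gamma},\qquad \ell=\left\lceil\log\frac{E}{\mu^-}\right\rceil .$$

*The scaling algorithm outputs an optimal solution after at most $2L+2|\ell|+4$ oracle calls. In particular, its oracle time is bounded by (1.2).*

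*Proof* If $\delta\ge2^\ell$, then $\delta\mu^-\ge E$, so $x^0$ minimizes $g_{x^0,\delta}$. Therefore Step 1 doubles $\delta$ at most $\ell$ times when $\ell\ge0$. When $\ell<0$, it does not double $\delta$, and the first $|\ell|$ iterations merely halve it. Put $j=\max\{0,-\ell\}$. In both cases iteration $j$ is reached within $2|\ell|+1$ calls, with $\delta_j\le2^\ell<2E/\mu^-$ and with $x^j=x^0$ minimizing $g_{x^0,\delta_j}$. By (2.2),

$$\Phi(x^j,\delta_j)<\mu+\mu\log\frac{2E}{\mu^-}=\mu\log\frac{4E}{\mu^-}.$$

Now let $k\ge j$ and suppose that $x^k$ is not optimal, so that $e(x^k)>\gamma$. The inequality $\log t\le t$ at $t=\gamma/(\mu\delta_k)$, followed by Lemma 2.1, gives

$$\mu\log\frac{\gamma}{\mu}\;\le\;\frac{\gamma}{\delta_k}+\mu\log\delta_k\;<\;\Phi(x^k,\delta_k)\;<\;\mu\log\frac{4E}{\mu^-}-(k-j)\mu^-.$$

Since $\mu/\mu^-=1+\rho$, this says that $k-j<L$. So at most $L+1$ iterations are completed from iteration $j$ on, and one more call confirms optimality. The total is at most $2L+2|\ell|+4$.

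This is of order (1.2), because $|\ell|\le\log(\mu^-/E)$ for $\ell<0$, while $\gamma\le\mu^+$ gives $\ell\le\log(2\rho E/\gamma)$ for $\ell\ge0$. ∎

**Remark 2.1** The second term of (1.2) is a lower bound on the oracle time of every run. If $\ell\ge0$, the term is less than 1. If $\ell<0$, the proof shows that $2|\ell|+1\ge\log(\mu^-/E)$ calls are made before iteration $j$.

The first term need not dominate it. Take $S=\{0,1\}$, $c_0=1$, $c_1=-1$, $f(x)=2^{-N}x$, $x^0=1$ and $\gamma=2^{-N-1}$, where $N$ is a positive integer. Then $\rho=1$ and $E/\gamma=2$, so the first term is a constant, yet the algorithm makes more than $2N$ calls. The omission in [4] comes from the case $\delta_0=1$, which is allowed in inequality (2.5) of that paper but is not carried into its final estimate.

## 3 Binary optimization

The bound of [4, Theorem 3.1] follows, with the same correction for small $E$.

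**Corollary 3.1** *Let $S\subseteq\{0,1\}^n$, let each point of $S$ have at most $m$ ones, and take $c_y=\mathbf 1-2y$. The scaling algorithm solves (1.1) in oracle time*

$$O\left(m\log\frac{2mE}{\gamma}+\log^+\frac1E\right).$$

*If $f$ is integer-valued, the oracle time is $O(m\log(2mE))$.*

*Proof* Here $c_y^T(x-y)=\|x-y\|_1$, so $1\le\mu^-\le\mu^+\le2m$. Thus $\rho\le2m$ and $\log^+(\mu^-/E)\le\log(2m)+\log^+(1/E)$. Substitute these in (1.2). For integer-valued $f$ we have $E\ge1$ and may take $\gamma=1/2$. ∎

## 4 Vertex sets of polytopes in standard form

Let $S$ be the vertex set of a polytope $\{x:Ax=b,\ x\ge0\}$, where $A$ has $m$ rows. Suppose that all nonzero coordinates of vertices lie in $[\alpha,\beta]$, with $\alpha>0$. Let $c_y$ have ones in the positions where $y$ vanishes and zeros elsewhere. We obtain the corresponding form of [4, Theorem 5.1].

**Corollary 4.1** *For these $S$ and $c_y$, the scaling algorithm solves (1.1) in oracle time*

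$$O\left(\frac{m\beta}{\alpha}\log\frac{2m\beta E}{\alpha\gamma}+\log^+\frac{\alpha}{E}\right).$$

*Proof* Let $x\ne y$ be vertices. The number $c_y^T(x-y)$ is the sum of the coordinates of $x$ outside the support of $y$. It is at most $m\beta$, since $x$ has at most $m$ nonzero coordinates. The columns of $A$ indexed by the support of $y$ are linearly independent, so $y$ is the only solution of $Az=b$ vanishing outside that support. Hence the sum has a nonzero term and is at least $\alpha$.

It follows that $\alpha\le\mu^-\le\mu^+\le m\beta$. Therefore $\rho\le m\beta/\alpha$ and $\log^+(\mu^-/E)\le\log(m\beta/\alpha)+\log^+(\alpha/E)$, and (1.2) gives the claim. ∎

## 5 Conclusions

The iteration bound for the scaling algorithm comes from one local fact: each update lowers $e(y)/\delta+(\mu^++\mu^-)\log\delta$ by at least $\mu^-$. This gives Chubanov's theorem for the original algorithm and an arbitrary objective, together with its binary and standard-form cases. The only change to the statement is the term $\log^+(\mu^-/E)$, which accounts for the calls spent lowering $\delta$ from 1 to the scale of the initial gap.

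## References

1. Ahuja, R.K., Orlin, J.B.: A fast and simple algorithm for the maximum flow problem. Oper. Res. 37, 748–759 (1989)
2. Anagnostidis, S., Lucchi, A., Diouane, Y.: Direct-search for a class of stochastic min-max problems. arXiv:2102.11386 (2021)
3. Braun, G., Pokutta, S., Zink, D.: Lazifying conditional gradient algorithms. arXiv:1610.05120, version of September 2018
4. Chubanov, S.: A scaling algorithm for optimizing arbitrary functions over vertices of polytopes. Math. Program. 190, 89–102 (2021)
5. Deza, A., Pokutta, S.: Tighter bounds for maximum-ratio augmentation. arXiv:2612.18537 (2026)
6. Le Bodic, P., Pavelka, J.W., Pfetsch, M.E., Pokutta, S.: Solving MIPs via scaling-based augmentation. Discrete Optim. 27, 1–25 (2018)
7. Pokutta, S.: Restarting algorithms: sometimes there is free lunch. Lecture Notes in Computer Science, vol. 12296, pp. 22–38. Springer (2020)
8. Schulz, A.S., Weismantel, R.: The complexity of generic primal algorithms for solving general integer programs. Math. Oper. Res. 27, 681–692 (2002)
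9. Schulz, A.S., Weismantel, R., Ziegler, G.M.: 0/1-integer programming: optimization and augmentation are equivalent. In: Algorithms – ESA '95, Lecture Notes in Computer Science, vol. 979, pp. 473–483. Springer (1995)
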